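\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning $k$-local Hamiltonians takes evolution time $\exp(\Theta(k^2))/\eps^{2k}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

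\begin{abstract}
We study the cost of learning an $n$-qubit $k$-local Hamiltonian of operator norm at most $1$ from its time evolution, up to error $\eps$ in normalized Frobenius norm. Escudero Guti\'errez gave an algorithm with $\exp(O(k^2+k\log(1/\eps)))$ queries and asked to close the gap to the lower bound $\exp(\Omega(k))$. For $k\geq 2$, we show that $3^{k^2+o(k^2)}\eps^{-2k}$ non-adaptive forward queries of duration at most $1$ suffice. We also show that every algorithm needs total evolution time $3^{k^2/2-o(k^2)}\eps^{-2k}$, and needs $3^{k^2/2-o(k^2)}\eps^{-2k+2}$ queries however long they are. This determines the optimal evolution time up to a constant factor for every fixed $k\geq2$, and shows that the $k^2$ in the exponent is necessary.
\end{abstract}

\section{Introduction}
This paper is about how long one has to run an unknown local Hamiltonian in order to learn it. Many algorithms for this task restrict the number or the strength of the interactions at each qubit \cite{HTFS,BLMT}. Following Escudero Guti\'errez \cite{EG}, we only assume locality and a bound on the operator norm, and we look for a cost that does not depend on the number of qubits. The paper \cite{EG} contains a testing theorem and a learning theorem. The first has since been improved \cite{ADE,KL} and, for non-tolerant testing, matched by a lower bound \cite{ELZ}. Here we improve the second and prove a lower bound of the same form.

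We write an $n$-qubit Hamiltonian as
\[
H=\sum_{x\in\{0,1,2,3\}^n}h_x\sigma_x,
\]
where $\sigma_x=\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$ and $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(\Id,X,Y,Z)$. Let $\supp x=\{j:x_j\neq0\}$ and $|x|=|\supp x|$. We call $H$ \emph{$k$-local} if $h_x=0$ whenever $|x|>k$. Errors are measured in the normalized Frobenius norm $\norm{H}_2=(\sum_xh_x^2)^{1/2}$, and $\norm{H}_\infty$ denotes the operator norm. A \emph{query} of duration $t$ applies $U(t)=e^{-iHt}$ to $n$ qubits of the learner's workspace. The \emph{total evolution time} is the sum of the durations of all queries, including those made in parallel. Both costs are taken in the worst case over measurement outcomes.

\begin{problem}[Local Hamiltonian learning]\label{prob}
Let $k\geq2$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$. Given query access to a traceless $k$-local Hamiltonian $H$ with $\norm{H}_\infty\leq1$, output the Pauli coefficients of a $k$-local Hamiltonian $\widehat H$ such that $\|H-\widehat H\|_2\leq\eps$ with probability at least $1-\delta$.
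\end{problem}

The trace of $H$ only contributes a global phase to $U(t)$. If controlled queries are available it can be learned too (Remark~\ref{rem:trace}).

The algorithm of \cite{EG}, which also appears in the work of Arunachalam, Dutt and Escudero Guti\'errez \cite{ADE}, solves Problem~\ref{prob} with $\exp(O(k^2+k\log(1/\eps)))\log(1/\delta)$ queries. For fixed $k$, the parameters in \cite{EG} give $\eps^{-10k-12}$ queries and total time $\eps^{-9k-11}$, up to logarithms. The analysis rests on the non-commutative Bohnenblust--Hille inequality \cite{HCP,VZ}, according to which all $k$-local Hamiltonians satisfy
\begin{equation}\label{eq:BH}
\Big(\sum_x|h_x|^{\frac{2k}{k+1}}\Big)^{\frac{k+1}{2k}}\leq B_k\norm{H}_\infty
\end{equation}
for some $B_k\geq1$ independent of $n$. Becker, Slote, Volberg and Zhang \cite{BSVZ} showed that one can take $B_k=3^{k/2+o(k)}$. Our first result is a faster algorithm.

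\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob} can be solved with
\[
2^{O(k)}\,(B_k/\eps)^{2k}\log(1/\delta)\ \leq\ 3^{k^2+o(k^2)}\,\eps^{-2k}\log(1/\delta)
\]
non-adaptive, uncontrolled queries to $U(t)$ with $0<t\leq1$. The same bound therefore holds for the total evolution time.
\end{theorem}

To describe the algorithm, think of $k$ as fixed. By the thresholding argument of Eskenazis and Ivanisvili \cite{EI}, it is enough to know the coefficients up to error $\eta\approx\eps^{k+1}$. Even estimating all of them at the standard quantum limit $\eta^{-2}$ (see \cite{ZG} for work in that regime) would cost $\eps^{-2k-2}$. To go further, we use that the terms acting on the $m$-th most influential qubit have $2$-norm $O(1/m)$. The signal of that qubit can then be amplified almost $m$ times before it stops being linear in $H$. We amplify the signals of all qubits at once, by entangling parallel queries through $n$ GHZ states. Bell sampling tells us afterwards which amplification was right for which qubit. The costs of the different amplifications form a geometric series, so no logarithm of $1/\eps$ appears. The price is a workspace of $2^{O(k)}n/\eps^2$ qubits, against $O(n)$ in \cite{EG}.

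Several ingredients are borrowed. Amplification with GHZ states comes from metrology \cite{GLM}, and reading all derivatives of a phase at once goes back to Jordan \cite{Jordan}. We also use random Pauli bases as in classical shadows \cite{HKP}, observables attached to one qubit to see all terms acting on it \cite{BLMT}, Bell sampling to find influential qubits \cite{CNY}, and soft thresholding \cite{DJ}.

The lower bound known for Problem~\ref{prob} in terms of $k$ is $\exp(\Omega(k))$, due to Bluhm, Caro and Oufkir \cite{BCO}. Closing the gap to $\exp(O(k^2))$ was left open in \cite{EG}. Our second result closes it, and shows that the power of $\eps$ in Theorem~\ref{thm:upper} is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following holds for $k\geq2$, $\eps\leq\eps_0$ and $n\geq3^k/\eps^2$. Every algorithm that solves Problem~\ref{prob} with $\delta=1/3$ has total evolution time $T$ and number of queries $Q$ satisfying
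\[
T\geq 3^{k^2/2}\Big(\frac{c}{k^6}\Big)^{k}\eps^{-2k},
\qquad
Q\geq 3^{k^2/2}\Big(\frac{c}{k^6}\Big)^{k}\eps^{-2k+2}.
\]
This holds even for adaptive algorithms with unlimited quantum memory that make controlled queries of any duration, forwards or backwards in time.
\end{theorem}

Hence, for small $\eps$ and large $n$, the optimal total evolution time is $\exp(\Theta(k^2))\,\eps^{-2k}$, and it is $\Theta(\eps^{-2k})$ for each fixed $k\geq2$. The same is true of the number of queries of duration at most $1$. With unrestricted durations, the number of queries is $\exp(\Theta(k^2+k\log(1/\eps)))$.

The closest earlier work is a construction of Slote, reproduced in \cite[Section 4.1]{SVZ}, of a $k$-local Hamiltonian with $\norm{H}_\infty=\norm{H}_2$ and $\exp(\Omega(k^2))$ coefficients of equal size. Defant and Galicer \cite{DG} gave a recursive version for qudits, in which the number of sites grows geometrically with each level. These examples rule out sparser approximations. They have short descriptions, however, so they do not by themselves make learning hard. We prove that, on suitable blocks of geometrically growing size, the operator norm stays comparable to the $2$-norm when all the signs are chosen \emph{independently at random}. This gives a very large family of well-separated Hamiltonians, to which we apply a continuous-time version of the dimension count of Farhi, Goldstone, Gutmann and Sipser \cite{FGGS}. Packing arguments were used for classical low-degree learning in \cite{EIS}. Chen, Li and Slote \cite{CLS} proved $n^{\Omega(k)}$ lower bounds for Hamiltonian learning in a different setting, where the operator norm is not normalized to $1$.

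Two smaller gaps remain. We do not determine the constant in front of $k^2$, which in base $3$ lies between $1/2$ and $1$. For queries of unrestricted duration, our bounds on $Q$ also differ by a factor $\eps^{-2}$.

\section{Preliminaries}
The letter $C$ and the notation $O(\cdot)$ stand for universal constants, which may change from line to line. We write $\tr$ for the normalized trace and $\norm{A}_p=(\tr|A|^p)^{1/p}$. Norms of functions are taken with respect to the uniform probability measure. The hypercontractive inequality of Montanaro and Osborne \cite{MO} says that every self-adjoint $k$-local $A$ satisfies
\begin{equation}\label{eq:hyper}
\norm{A}_p\leq(p-1)^{k/2}\norm{A}_2\qquad(p\geq2).
\end{equation}
Apply this with $p=4$ to diagonal operators and use H\"older's inequality $\norm{g}_2^3\leq\norm{g}_1\norm{g}_4^2$. It follows that every $g:\{\pm1\}^n\to\mathbb R$ of degree at most $k$ satisfies
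\begin{equation}\label{eq:L1}
\norm{g}_1\geq3^{-k}\norm{g}_2.
\end{equation}

A \emph{basis} is a string $b\in\{1,2,3\}^n$. Given $b$, fix for each qubit $j$ a Pauli operator $F_j$ on that qubit that anticommutes with $\sigma_{b_j}$. For $z\in\{\pm1\}^n$, let $\ket{b,z}$ be the product state whose $j$-th factor is an eigenvector of $\sigma_{b_j}$ with eigenvalue $z_j$. We choose the phases so that $F_j\ket{b,z}=\ket{b,z^{(j)}}$, where $z^{(j)}$ is $z$ with its $j$-th sign flipped. Write $x\preceq b$ if $x$ agrees with $b$ on $\supp x$, and put $z^x=\prod_{j\in\supp x}z_j$. We associate to $H$ the functions
\[
f(b,z)=\bra{b,z}H\ket{b,z}=\sum_{x\preceq b}h_xz^x,
\qquad
f_j(b,z)=\frac{f(b,z)-f(b,z^{(j)})}2=\sum_{x\preceq b,\ x_j\neq0}h_xz^x .
\]
A uniformly random basis satisfies $x\preceq b$ with probability $3^{-|x|}$, and the functions
\[
e_x(b,z)=3^{|x|/2}\,\mathbf 1[x\preceq b]\,z^x
\]
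are orthonormal.

We recall where the bound on $B_k$ comes from \cite[Section 4]{SVZ}. Defant, Masty{\l}o and P\'erez \cite{DMP} proved \eqref{eq:BH} for diagonal Hamiltonians with constant $B_k^{\mathrm{diag}}=\exp(O(\sqrt{k\log k}))$. Applying this to $f(b,\cdot)$, raising to the power $2k/(k+1)$ and averaging over $b$ shows that $B_k=3^{(k+1)/2}B_k^{\mathrm{diag}}$ is admissible in \eqref{eq:BH}. This gives the second expression in Theorem~\ref{thm:upper}.

Finally, let $U=\sum_xu_x\sigma_x$ be a unitary. A \emph{Bell sample} of $U$ is a string $x$ drawn with probability $|u_x|^2$. It is obtained with one query, made on halves of $n$ EPR pairs and followed by a Bell measurement.

\section{Learning with optimal dependence on the error}
This section contains the proof of Theorem~\ref{thm:upper}. Throughout, $H$ is $k$-local and $\norm{H}_\infty\leq1$. Put
\[
\lambda_j=\Big(\sum_{x:\,x_j\neq0}h_x^2\Big)^{1/2}\leq 1,\qquad \Gamma=2k^29^k .
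\]
Our first claim says that few $\lambda_j$ are large and that Bell sampling detects them. The use of Markov's polynomial inequality in its proof follows \cite{FHKL}.

\begin{claim}\label{cl:influence}
We have $\sum_j\lambda_j\leq\Gamma$. Moreover, the probability $p_j$ that $j$ is in the support of a Bell sample of $U(1)$ satisfies $\lambda_j^2/2\leq p_j\leq\lambda_j^2$.
\end{claim}

\begin{proof}
Fix $b$, $z$ and $I\subseteq[n]$. The multilinear extension of $f(b,\cdot)$ is bounded by $1$ on $[-1,1]^n$. Hence $s\mapsto\sum_{x\preceq b}h_xz^xs^{|I\cap\supp x|}$ is a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$. Its derivative at $s=1$ is $\sum_{j\in I}f_j(b,z)$, which has modulus at most $k^2$ by Markov's polynomial inequality. Splitting the indices according to the sign of $f_j(b,z)$ gives $\sum_j|f_j(b,z)|\leq2k^2$. If $\lambda_j>0$, then \eqref{eq:L1} and $\norm{f_j(b,\cdot)}_2\leq\lambda_j$ give
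\[
\E_{b,z}|f_j(b,z)|\geq3^{-k}\,\E_b\norm{f_j(b,\cdot)}_2\geq3^{-k}\lambda_j^{-1}\,\E_b\norm{f_j(b,\cdot)}_2^2\geq9^{-k}\lambda_j .
\]
Summing over $j$ proves the first assertion.

For the second, note that every operator $A=\sum_xa_x\sigma_x$ satisfies
\begin{equation}\label{eq:twirl}
\sum_{P\in\{X_j,Y_j,Z_j\}}\norm{A-PAP}_2^2=8\sum_{x:\,x_j\neq0}|a_x|^2 .
\end{equation}
Let $\Pi_\alpha$ and $\Pi'_\beta$ be the spectral projections of $H$ and $PHP$. For every function $\varphi$,
\[
\norm{\varphi(H)-P\varphi(H)P}_2^2=\sum_{\alpha,\beta}|\varphi(\alpha)-\varphi(\beta)|^2\tr(\Pi_\alpha\Pi'_\beta),
\]
and the weights $\tr(\Pi_\alpha\Pi_\beta')$ are non-negative. For $\alpha,\beta\in[-1,1]$ we have $\sin(1)|\alpha-\beta|\leq|e^{-i\alpha}-e^{-i\beta}|\leq|\alpha-\beta|$. As $\sin^2(1)>1/2$, the assertion follows by comparing \eqref{eq:twirl} for $A=U(1)$ and $A=H$.
\end{proof}

Next we describe the amplified experiment $\mathsf E(t,L)$, where $0<t\leq1$ and $L$ is a positive integer. It uses a reference register and $L$ query registers, each of $n$ qubits. We label the computational basis of the reference register by $z\in\{\pm1\}^n$, so that $Z_j\ket z=z_j\ket z$ and $Y_j\ket z=iz_j\ket{z^{(j)}}$.
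\begin{enumerate}
\item Choose a uniformly random basis $b$ and prepare $2^{-n/2}\sum_z\ket z\otimes\ket{b,z}^{\otimes L}$. This is a product of $n$ GHZ states.
\item Apply $U(t)$ to each query register.
\item Independently for each $j\in[n]$, use a fair coin to declare $j$ a \emph{value site} or a \emph{phase site}. At a value site, measure $Z_j$ on the reference register. At a phase site, measure $Y_j\otimes F_j^{\otimes L}$. Call the outcome $o_j\in\{\pm1\}$.
\end{enumerate}
Let $|x|\leq k$ and $j\in\supp x$. We define an estimator of $h_x$ by
\[
\theta_{x,j}=\frac{6^{|x|}}{2Lt}\ \mathbf 1[x\preceq b]\ \mathbf 1[\,j\text{ is the only phase site in }\supp x\,]\prod_{l\in\supp x}o_l .
\]
Its modulus is at most $6^k/(2Lt)$, which improves as $L$ grows. The next claim bounds the total bias of all the estimators that use the same $j$.

\begin{claim}\label{cl:bias}
For every $j\in[n]$,
\[
\sum_{x:\ |x|\leq k,\ x_j\neq0}(\E\,\theta_{x,j}-h_x)^2\leq3^k\big(t\lambda_j+4\cdot12^k(Lt)^2\lambda_j^3\big)^2 .
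\]
\end{claim}

\begin{proof}
Fix $b$ and put
\[
H'=F_jHF_j,\qquad W=F_jU(t)^\dagger F_jU(t)=e^{itH'}e^{-itH},\qquad w(b,z)=\bra{b,z}W\ket{b,z}.
\]
Suppose that $j$ is the only phase site in $\supp x$. Then $\prod_{l\in\supp x}o_l$ is the outcome of an observable that acts as $\ket z\mapsto iz^x\ket{z^{(j)}}$ on the reference register and as $F_j$ on each query register. Its expectation is
\[
\E_z\big[iz^x\bra{b,z^{(j)}}U(t)^\dagger F_jU(t)\ket{b,z}^L\big]=\E_z[iz^xw^L]=-\E_z[z^x\im(w^L)],
\]
where the last step uses that the expectation is real. The supposition holds with probability $2^{-|x|}$. So, with $\phi=-\im(w^L)/(2Lt)$, we have $\E\,\theta_{x,j}=3^{|x|/2}\,\E_{b,z}[e_x\phi]$. Also $h_x=3^{|x|/2}\,\E_{b,z}[e_xf_j]$. By Bessel's inequality, it suffices to show for each fixed $b$ that
\begin{equation}\label{eq:phi}
\norm{\phi-f_j}_2\leq t\lambda_j+4\cdot12^k(Lt)^2\lambda_j^3 ,
\end{equation}
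where from now on norms of functions are taken over $z$.

The operator $\Delta=H-H'$ is $k$-local, and it satisfies $\norm{\Delta}_2\leq2\lambda_j$ and $\bra{b,z}\Delta\ket{b,z}=2f_j(b,z)$. Differentiating in time gives
\begin{equation}\label{eq:duhamel}
W-\Id=-i\int_0^te^{isH'}\Delta e^{-isH}\,ds .
\end{equation}
Since $\|e^{isH'}\Delta e^{-isH}-\Delta\|_2\leq2s\norm{\Delta}_2$, we get $\norm{W-\Id+it\Delta}_2\leq2t^2\lambda_j$. Keeping only the diagonal entries in the orthonormal basis $(\ket{b,z})_z$ yields
\begin{equation}\label{eq:linear}
\norm{\im w+2tf_j}_2\leq2t^2\lambda_j .
\end{equation}

It remains to compare $\im(w^L)$ with $L\im w$. Let $v=w-1$, and let $\rho(z)$ be the length of the vector $(W-\Id)\ket{b,z}$. Then $|v|\leq\rho$, and $\re v=-\rho^2/2$ because $W$ is unitary. Thus $|\im(v^2)|\leq\rho^3$. The segment from $1$ to $w$ lies in the closed unit disc, so Taylor's formula gives $|w^L-1-Lv-\binom L2v^2|\leq L^3|v|^3/6$. Therefore
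\[
|\im(w^L)-L\im w|\leq L^3\rho^3 .
\]
By Jensen's inequality, $\rho^6\leq\bra{b,z}\,|W-\Id|^6\,\ket{b,z}$. Together with \eqref{eq:duhamel} and \eqref{eq:hyper}, this gives
\[
\norm{\rho}_6\leq\norm{W-\Id}_6\leq t\norm{\Delta}_6\leq2\cdot5^{k/2}t\lambda_j .
\]
As $5^{3/2}<12$, we conclude that $\|\im(w^L)-L\im w\|_2\leq8\cdot12^k(Lt\lambda_j)^3$. Adding $L$ times \eqref{eq:linear} and dividing by $2Lt$ proves \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first obtain error $O(\eps)$ with probability $9/10$. Let $R$ be the least integer with $2^R\geq\Gamma/\eps^2$, and put
\[
S=(B_k/\eps)^{2k},\qquad D=10^5\,\Gamma^2,\qquad\kappa=k\ln D .
\]
For $r=0,\dots,R$ define
\begin{align*}
u_r&=2^{r-R}, & K_r&=(D\eps^{-2}u_r^{0.99})^k, & S_r&=\min\{S,\ K_ru_r^{-0.01}\}, & \tau_r&=\eps/\sqrt{S_r},\\
t_r&=5^{-k}u_r^{0.6}, & L_r&=\lceil2^ru_r^{-0.3}\rceil, & N_r&=\lceil\kappa\,36^k/(L_rt_r\tau_r)^2\rceil .
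\end{align*}
We will often use that $\sum_ru_r^\gamma\leq(1-2^{-0.01})^{-1}<145$ for every $\gamma\geq0.01$.

\medskip
\textbf{First stage: sort the qubits by influence.} Take $4^R$ Bell samples of $U(1)$. Let $J_r$ be the union of the supports of the first $4^r$ samples, and let $J_{-1}=\emptyset$. By Claim~\ref{cl:influence},
\[
\E|J_r|\leq\sum_j\min\{1,4^r\lambda_j^2\}\leq2^r\sum_j\lambda_j\leq2\Gamma^2\eps^{-2}u_r .
\]
We say that the stage \emph{fails} if $4|J_r|>D\eps^{-2}u_r^{0.99}$ for some $r$, and in that case the final output is $0$. By Markov's inequality and a union bound, this has probability at most $8\cdot145/10^5<1/20$. If the stage does not fail, the disjoint sets
\[
\mathcal X_r=\{x:\ |x|\leq k,\ \supp x\subseteq J_r,\ \supp x\not\subseteq J_{r-1}\}
\]
satisfy $|\mathcal X_r|\leq(4|J_r|)^k\leq K_r$.

Claim~\ref{cl:influence} also gives $\Pr[j\notin J_{r-1}]\leq2\exp(-4^r\lambda_j^2/8)$ for $0\leq r\leq R+1$. Hence, for these $r$ and $s\in\{2,6\}$,
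\begin{equation}\label{eq:tail}
\E\sum_{j\notin J_{r-1}}\lambda_j^s\leq2\Gamma\,\sup_{\lambda\geq0}\lambda^{s-1}e^{-4^r\lambda^2/8}\leq C\,\Gamma\,2^{-r(s-1)} .
\end{equation}

\textbf{Second stage: estimate the coefficients at each scale.} For each $r$, run $\mathsf E(t_r,L_r)$ independently $N_r$ times. For $x\in\mathcal X_r$, let $j(x)$ be the first element of $\supp x\setminus J_{r-1}$, and let $\bar\theta_x$ be the average of $\theta_{x,j(x)}$ over these $N_r$ runs. With $\soft_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$, we output
\[
\widehat H=\sum_{r=0}^R\sum_{x\in\mathcal X_r}\hat h_x\sigma_x,\qquad \hat h_x=\soft_{\tau_r}(\bar\theta_x).
\]
The sets $J_r$ enter only in the classical post-processing, so all queries are non-adaptive.

\medskip
\textbf{Bounding the error.} Condition on an outcome of the first stage that does not fail. For $x\in\mathcal X_r$, write $\bar\theta_x=h_x+\beta_x+\zeta_x$, where $\beta_x$ is the bias and $\zeta_x$ has mean zero. The map $\soft_\tau$ is $1$-Lipschitz. Moreover, if $|\zeta|\leq\tau$, then $\soft_\tau(h+\zeta)$ lies between $0$ and $h$ and is within $2\tau$ of $h$. It follows that
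\[
|\hat h_x-h_x|\leq2\min\{|h_x|,\tau_r\}+(|\zeta_x|-\tau_r)_++|\beta_x| .
\]
Every non-zero $x$ of weight at most $k$ that lies in no $\mathcal X_r$ acts on a qubit outside $J_R$. Therefore
\[
\|H-\widehat H\|_2^2\leq
12\underbrace{\sum_{r,\,x\in\mathcal X_r}\min\{h_x^2,\tau_r^2\}}_{\mathrm{(I)}}
+3\underbrace{\sum_{r,\,x\in\mathcal X_r}(|\zeta_x|-\tau_r)_+^2}_{\mathrm{(II)}}
+3\underbrace{\sum_{r,\,x\in\mathcal X_r}\beta_x^2}_{\mathrm{(III)}}
+\underbrace{\sum_{j\notin J_R}\lambda_j^2}_{\mathrm{(IV)}} .
\]

For (I), note that $\tau_r^2=\max\{\eps^2/S,\ \eps^2u_r^{0.01}/K_r\}$. Using $|\mathcal X_r|\leq K_r$ and then \eqref{eq:BH},
\[
\mathrm{(I)}\leq\sum_x\min\{h_x^2,\eps^2/S\}+\eps^2\sum_ru_r^{0.01}
\leq(\eps^2/S)^{\frac1{k+1}}B_k^{\frac{2k}{k+1}}+145\,\eps^2=146\,\eps^2 .
\]

For (II), Hoeffding's inequality and the choice of $N_r$ give $\Pr[|\zeta_x|>s]\leq2e^{-2\kappa s^2/\tau_r^2}$. So
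\[
\E(|\zeta_x|-\tau_r)_+^2\leq\int_0^\infty4s\,e^{-2\kappa(\tau_r+s)^2/\tau_r^2}\,ds\leq e^{-2\kappa}\tau_r^2/\kappa\leq D^{-k}\tau_r^2 .
\]
Since $S\geq\eps^{-2k}$, we have $K_r\tau_r^2=\eps^2\max\{K_r/S,u_r^{0.01}\}\leq D^k\eps^2u_r^{0.01}$. Thus the conditional expectation of (II) is at most $145\,\eps^2$.

For (III), group the strings of $\mathcal X_r$ according to $j(x)$ and apply Claim~\ref{cl:bias}. We have $L_rt_r\leq2\cdot5^{-k}2^ru_r^{0.3}$ and $3\cdot12^2<5^4$, so
\[
\sum_{x\in\mathcal X_r}\beta_x^2\leq Cu_r^{1.2}\sum_{j\notin J_{r-1}}\big(\lambda_j^2+16^r\lambda_j^6\big).
\]
Now average over the first stage. By \eqref{eq:tail}, the right-hand side has expectation at most $Cu_r^{1.2}\,\Gamma2^{-r}\leq C\eps^2u_r^{0.2}$, and these bounds sum to $O(\eps^2)$. Likewise, \eqref{eq:tail} with $r=R+1$ shows that (IV) has expectation $O(\eps^2)$.

Altogether $\E\big[\|H-\widehat H\|_2^2\,\mathbf 1[\text{no failure}]\big]=O(\eps^2)$. By Markov's inequality there is a universal $C_0\geq1$ such that $\|H-\widehat H\|_2\leq C_0\eps$ with probability at least $9/10$.

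\medskip
\textbf{Counting the queries.} As $k\geq2$, the first stage makes $4^R\leq4\Gamma^2\eps^{-4}\leq 2^{O(k)}S$ queries. For the second stage we bound a minimum by a weighted geometric mean, and use $S^{-2/k}\leq\eps^4$:
\[
S_r\leq S^{1-2/k}\,(K_ru_r^{-0.01})^{2/k}\leq D^2S\,u_r^{1.97}.
\]
We also have $L_rt_r^2\geq25^{-k}2^Ru_r^{1.9}\geq25^{-k}\eps^{-2}u_r^{1.9}$. Hence
\[
N_rL_r\leq L_r+\frac{\kappa\,36^kS_r}{\eps^2L_rt_r^2}\leq2^{R+1}u_r^{0.7}+\kappa\,900^kD^2S\,u_r^{0.07},
\]
and the sum over $r$ is at most $2^{O(k)}S$.

To finish, replace $\eps$ by $\eps/(3C_0)$, which costs a factor $2^{O(k)}$, and make $O(\log(1/\delta))$ independent runs. With probability at least $1-\delta$, more than half of the outputs are within $\eps/3$ of $H$. In that case some output is within $2\eps/3$ of more than half of the outputs, and any such output is within $\eps$ of $H$. We return one of them.
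\end{proof}

\begin{remark}\label{rem:trace}
If $H$ is not traceless, the same proof shows that the algorithm learns its traceless part. With controlled queries, the Hadamard test on the maximally mixed state produces a sign with mean $\tr\sin(tH)=t\tr H+O(t^3)$. Taking $t=\sqrt\eps$ estimates $\tr H$ to error $O(\eps)$ with $O(\eps^{-3}\log(1/\delta))$ further queries, which is within the bound of Theorem~\ref{thm:upper}.
\end{remark}

\begin{remark}
The proof applies \eqref{eq:BH} only to $H$ itself. For diagonal Hamiltonians one may therefore replace $B_k$ by $B_k^{\mathrm{diag}}$, and the cost drops to $\exp(o(k^2))\,\eps^{-2k}\log(1/\delta)$. So the hard instances of the next section cannot be classical.
\end{remark}

\section{Hardness of learning}
We turn to Theorem~\ref{thm:lower}. Given disjoint blocks of $n_1,\dots,n_\ell$ qubits, let $\Lambda(n_1,\dots,n_\ell)$ be the set of strings with exactly one non-zero entry in each block. It has $\prod_l3n_l$ elements. We begin by showing that no state is correlated with many of these Pauli strings. The maximum over states of the quantity below is known as the commutation index, and it was used to study the concentration of random Hamiltonians in \cite{ACKK}.

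\begin{claim}\label{cl:index}
Let $\Lambda=\Lambda(n_1,\dots,n_\ell)$. Every unit vector $\ket\psi$ satisfies
\[
\frac1{|\Lambda|}\sum_{x\in\Lambda}\bra\psi\sigma_x\ket\psi^2\leq3^{-\ell}\prod_{l=1}^\ell\Big(1+\frac2{\sqrt{n_l}}\Big).
\]
\end{claim}

\begin{proof}
Take $\ket\psi\otimes\ket\psi$ and measure the two copies of each qubit in the Bell basis. Let $\mathcal S$ be the set of qubits at which the singlet is found, and let $s_l$ be the number of these in block $l$. The operator $X\otimes X+Y\otimes Y+Z\otimes Z$ has eigenvalue $-3$ on the singlet and $1$ on the other Bell states. So the left-hand side equals $3^{-\ell}\,\E\prod_l(1-4s_l/n_l)$. With $y_l=(2s_l-n_l)/\sqrt{n_l}$, we have
\begin{equation}\label{eq:factor}
\Big|1-\frac{4s_l}{n_l}\Big|\leq1+\frac{2(y_l)_+}{\sqrt{n_l}}\leq1+\frac{2e^{y_l-1}}{\sqrt{n_l}} .
\end{equation}

For a set $I$ of qubits, the product of the singlets on $I$ is maximally entangled between two systems of dimension $2^{|I|}$. Its fidelity with any product state is at most $2^{-|I|}$, so $\Pr[I\subseteq\mathcal S]\leq2^{-|I|}$. Expanding the product, we obtain $\E\prod_j(1+c_j\mathbf 1[j\in\mathcal S])\leq\prod_j(1+c_j/2)$ for all $c_j\geq0$. Consequently, every set $\mathcal L$ of blocks satisfies
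\[
\E\prod_{l\in\mathcal L}e^{y_l-1}\leq\prod_{l\in\mathcal L}e^{-1}\cosh(1/\sqrt{n_l})^{n_l}\leq1 .
\]
The claim follows by multiplying the bounds \eqref{eq:factor}, expanding, and taking expectations.
\end{proof}

The next claim is the main step. We add blocks in pairs of equal size, which ensures that new blocks cannot increase the moments of a random Hamiltonian. Each pair also improves the concentration of the operator norm, by Claim~\ref{cl:index}, and this allows the next pair to be about nine times larger.

\begin{claim}\label{cl:norm}
There is a universal constant $C_1\geq1$ with the following property. For all positive integers $k$ and $a$ there is a set $\Lambda$ of strings of weight $k$, on at most $C_1a3^k$ qubits, whose size is
\[
M\geq\max\big\{a,\ 3^{k^2/2}(a/k^6)^k\big\},
\]
and such that at least half of the vectors $\xi\in\{\pm1\}^\Lambda$ satisfy $\big\|M^{-1/2}\sum_{x\in\Lambda}\xi_x\sigma_x\big\|_\infty\leq C_1\sqrt a$.
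\end{claim}

\begin{proof}
Put $n_{2j-1}=n_{2j}=a\lceil9^j/j^6\rceil$ for $j\geq1$, and let $\Lambda=\Lambda(n_1,\dots,n_k)$. The bound on $M$ holds because $n_l\geq\max\{a,\ a3^l/k^6\}$ for $l\leq k$. Let $m=\lceil k/2\rceil$. For $1\leq j\leq m$ define
\[
\Lambda_j=\Lambda(n_1,\dots,n_{\min\{2j,k\}}),\qquad G_j=|\Lambda_j|^{-1/2}\sum_{x\in\Lambda_j}g_x\sigma_x,
\]
where the $g_x$ are independent standard Gaussians. Let $G_0$ be a scalar standard Gaussian, and put $\mu_j=\E\norm{G_j}_\infty$. For $j\geq1$, the operator $G_j$ acts on $q_j\leq Ca9^j/j^6$ qubits. In particular $q_m\leq Ca3^k$.

We first compare moments. Let $p$ be a positive integer and let $\pi$ be a partition of $[2p]$ into pairs. Assign to each pair an independent, uniformly random Pauli operator of weight one on $\nu$ qubits. Let $P_s$ be the operator assigned to the pair containing $s$, and set $\omega_\nu(\pi)=\E\tr(P_1\cdots P_{2p})$. The product is always $\pm\Id$, so $\omega_\nu(\pi)\in[-1,1]$. Since $\Lambda_j$ is a product over blocks, Wick's formula gives
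\[
\E\tr G_j^{2p}=\sum_\pi\ \prod_{l\leq\min\{2j,k\}}\omega_{n_l}(\pi)\qquad(0\leq j\leq m).
\]
For $j\geq1$, the product of the first $2j-2$ factors is a square, and the remaining factors lie in $[-1,1]$. Hence
\begin{equation}\label{eq:moments}
\E\tr G_j^{2p}\leq\E\tr G_{j-1}^{2p}\leq\E\norm{G_{j-1}}_\infty^{2p}.
\end{equation}

We now use concentration. We have $\sum_ln_l^{-1/2}\leq2\sum_{j\geq1}j^33^{-j}\leq C$. By Claim~\ref{cl:index} with $\ell=2j-2$ and the Cauchy--Schwarz inequality, $\norm{G_{j-1}}_\infty=\max_\psi|\bra\psi G_{j-1}\ket\psi|$ is a $C3^{-j}$-Lipschitz function of the Gaussian vector that defines it. Gaussian concentration then gives
\begin{equation}\label{eq:conc}
\big(\E\norm{G_{j-1}}_\infty^{2p}\big)^{1/(2p)}\leq\mu_{j-1}+C3^{-j}\sqrt p .
\end{equation}

Combine $\norm{G_j}_\infty^{2p}\leq2^{q_j}\tr G_j^{2p}$ with \eqref{eq:moments} and \eqref{eq:conc}, and choose $p=j^2q_j$. We obtain
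\[
\mu_j\leq2^{1/(2j^2)}\big(\mu_{j-1}+C3^{-j}j\sqrt{q_j}\big)\leq2^{1/(2j^2)}\Big(\mu_{j-1}+\frac{C\sqrt a}{j^2}\Big).
\]
As $\mu_0\leq1$ and $\sum_jj^{-2}$ converges, $\mu_m\leq C\sqrt a$. Finally, write $g_x=\xi_x|g_x|$ with uniform signs $\xi_x$. Jensen's inequality in the variables $|g_x|$ gives $\E\|M^{-1/2}\sum_x\xi_x\sigma_x\|_\infty\leq\sqrt{\pi/2}\,\mu_m$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct one family of Hamiltonians and use it for both bounds.

\medskip
\textbf{The hard instances.} Apply Claim~\ref{cl:norm} with $a=\lfloor(3C_1\eps)^{-2}\rfloor$, and choose $\eps_0$ so that $a\geq400$. Then $\Lambda$ involves $q\leq3^k/\eps^2\leq n$ qubits, and
\begin{equation}\label{eq:M}
M\geq400,\qquad M\geq3^{k^2/2}\,(18C_1^2k^6\eps^2)^{-k}.
\end{equation}
The Hamiltonians
\[
H_\xi=\frac{3\eps}{\sqrt M}\sum_{x\in\Lambda}\xi_x\sigma_x
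\]
are traceless and $k$-local, and at least half of them have operator norm at most $1$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^\Lambda$. A greedy choice therefore gives a set $\mathcal F$ of at least $e^{M/8}/2$ sign vectors with $\norm{H_\xi}_\infty\leq1$ and pairwise Hamming distances at least $M/4$. Distinct $\xi,\xi'\in\mathcal F$ satisfy $\norm{H_\xi-H_{\xi'}}_2\geq3\eps$. So a learner identifies each $\xi\in\mathcal F$ with probability at least $2/3$.

\medskip
\textbf{The total evolution time.} We view the learner as a tree. At each node it makes a measurement, with one Kraus operator for each child, and then possibly a query $e^{-it\,\Pi\otimes H}$. Here $\Pi$ is the identity or a projection on a control qubit, $t\in\mathbb R$, and both may depend on all earlier outcomes. Along each branch the values $|t|$ sum to at most $T$. Each leaf carries an output and an unnormalized state, obtained by applying the operators along its branch to the initial state. Let $\Psi(H)$ be the direct sum of these states over all leaves. It is a unit vector, and the same formula defines $\Psi(zH)$ for every $z\in\mathbb C$.

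Let $\xi\in\mathcal F$. Each operator $e^{-|zt|}e^{-izt\,\Pi\otimes H_\xi}$ is a contraction. If all queries are replaced by contractions, the squared lengths of the states at the leaves sum to at most $1$. Hence $\norm{\Psi(zH_\xi)}\leq e^{|z|T}$. Expanding the exponentials gives
\[
\Psi(zH_\xi)=\sum_{s\geq0}z^s\,\Psi_s(\xi),
\]
where $\Psi_s$ is a fixed vector-valued polynomial that is homogeneous of degree $s$. Cauchy's estimate on the circle $|z|=e$ yields $\norm{\Psi_s(\xi)}\leq e^{eT-s}$.

Put $d=\lceil eT\rceil+1$, so that $\sum_{s>d}e^{eT-s}<1/4$. Since $\xi_x^2=1$, the sum $\sum_{s\leq d}\Psi_s(\xi)$ agrees on sign vectors with a multilinear polynomial of degree at most $d$. Let $V$ be the span of its coefficients. Then $\dim V\leq\sum_{s\leq d}\binom Ms$, and $\Psi(H_\xi)$ is within distance $1/4$ of $V$ for every $\xi\in\mathcal F$.

Let $\Pi_V$ be the projection onto $V$, and let $\Pi_\xi$ be the projection onto the leaves whose output is within $\eps$ of $H_\xi$. The projections $\Pi_\xi$ with $\xi\in\mathcal F$ are mutually orthogonal, and
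\[
\norm{\Pi_\xi\Pi_V\Psi(H_\xi)}\geq\sqrt{2/3}-1/4>1/2 .
\]
This implies $\Tr(\Pi_\xi\Pi_V)\geq1/4$, where $\Tr$ is the unnormalized trace. Summing over $\xi$,
\[
\sum_{s\leq d}\binom Ms\geq\dim V\geq\frac{|\mathcal F|}4\geq\frac{e^{M/8}}8 .
\]
If $d\leq M/100$, the left-hand side would be at most $(100e)^{M/100}\leq e^{M/16}$, which is impossible for $M\geq400$. So $eT+2>M/100$, and thus $T\geq M/600$. By \eqref{eq:M}, this is the first bound.

\medskip
\textbf{The number of queries.} Whatever its duration, a query to $H_\xi$ is a unitary $O$ on $q+1$ qubits, counting the control. Let $\mathcal D$ be the completely depolarizing channel on these qubits. For every positive semidefinite operator $\rho$ on the workspace,
\[
O\rho O^\dagger\leq\sum_PPO\rho O^\dagger P=4^{q+1}\mathcal D(\rho),
\]
where $P$ ranges over the Pauli strings on the $q+1$ qubits. Hence the probability of any leaf is at most $4^{(q+1)Q}$ times its probability when all queries are replaced by $\mathcal D$. The latter probability does not depend on $\xi$. Summing the success probabilities over $\mathcal F$ gives $\frac23|\mathcal F|\leq4^{(q+1)Q}$, so $Q=\Omega(M/q)$. The second bound now follows from $q\leq3^k/\eps^2$ and \eqref{eq:M}.
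\end{proof}

\end{document}
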